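\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\prob}[3]{\begin{description}\item[Name:] #1\item[Given:] #2\item[Question:] #3\end{description}}
\newcommand{\score}[1]{\mathrm{score}(#1)}
\newcommand{\tot}{\mathrm{sum}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\sloppy

\title{Nearly Tight ETH Bounds for Weighted Bribery\\ When Voting with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra showed that ties, scored by their min extension, put weighted $t$-approval bribery in P for each fixed number $m$ of candidates. We determine how far this result can be improved. Let $T$ be the number of ways in which one vote can distribute points, where votes are top orders or weak orders. For every scoring vector using min, weighted bribery can be solved in time $T^{O(T)}$ times a polynomial. For every such vector other than plurality and triviality, it can encode 3SAT formulas with $\Omega(T/\log^{10}T)$ clauses. Under the Exponential Time Hypothesis (ETH), the best exponent for $t$-approval with fixed $t\ge2$ is $m^t$, up to a logarithmic factor. For Borda it is $m!$ with top orders and $m!/(\ln2)^m$ with weak orders, up to factors polynomial in $m$. Under the same hypothesis, the best dependence on $m$ for weighted Llull bribery with irrational voters is $2^{2^{\Theta(m^2)}}$.
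\end{abstract}

\section{Introduction}

In the bribery problem, an agent may rewrite the votes of a limited number of voters and wants a preferred candidate to win. When voters have weights, as shareholders do, this can be hard even with few candidates. Faliszewski et al.~\cite{fhh09} showed that for total orders, weighted bribery is NP-complete for every fixed scoring vector except plurality and triviality.

More expressive votes can remove this hardness. Fitzsimmons and Hemaspaandra~\cite{fh15} defined several ways to score votes with ties. Under the one called min, they showed that weighted $t$-approval bribery is in P for each fixed number $m$ of candidates. They also showed that weighted manipulation of Llull elections is in P, with no bound on $m$, if voters may have intransitive (``irrational'') preferences. In both cases the attacker gains because all the voters it controls can cast the same vote.

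Their bribery algorithm tries every division of the budget among the types of votes, so the number $T$ of types appears in the exponent. This looks wasteful. The outcome depends on only $m$ scores, while $T$ is of order $m^t$ for $t$-approval and exceeds $m!$ for Borda. For unweighted voters, many algorithms that were exponential in the number of types have been replaced by algorithms exponential in a polynomial of $m$~\cite{kkm20}.

We show that for weighted voters the number of types is essentially the right exponent. The known technique of Bredereck et al.~\cite{bfnst20} extends the positive result to every scoring vector using min, in time $T^{O(T)}$ times a polynomial. Our main result is that for \emph{every} scoring vector using min, other than plurality and triviality, weighted bribery can encode an arbitrary 3SAT formula with $\Omega(T/\log^{10}T)$ clauses. Under ETH this determines the exponent up to a factor polylogarithmic in $T$, for every polynomial-time computable family of such vectors in which one more candidate increases $T$ by at most such a factor. For $t$-approval with fixed $t\ge2$ we also get a nearly tight tradeoff between running time and the length of the weights.

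The same construction limits the Llull result. If the attacker must also choose the voters, then under ETH the time needed is doubly exponential in $m^2$. Table~\ref{tbl:results} lists the main cases.

\begin{table}[t]
\centering
\caption{Time for weighted bribery with binary weights, in the nonunique winner model. Polynomial factors in the input length are omitted. The scoring rules use min, $a$ is a sufficiently large constant, and $\varepsilon<1/8$.}
\label{tbl:results}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c|c}
System & Votes & Achievable & Excluded by ETH\\ \hline
$t$-approval, fixed $t\ge2$ & top or weak & $2^{O(m^t\log m)}$ & $2^{o(m^t)}$\\
Borda & top & $2^{m^a m!}$ & $2^{m^{-a}m!}$\\
Borda & weak & $2^{m^a m!/(\ln2)^m}$ & $2^{m^{-a}m!/(\ln2)^m}$\\
Llull & irrational & $2^{2^{O(m^2)}}$ & $2^{2^{\varepsilon m^2}}$
\end{tabular}
\end{table}

Section~\ref{sec:prelim} gives the definitions and analyzes the covering problem behind all of our reductions. Section~\ref{sec:upper} contains the algorithms for scoring rules, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:llull} the results for Llull. Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:open} lists what remains open.

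\section{Preliminaries}\label{sec:prelim}

An election has a set $C$ of $m$ candidates and a collection $V$ of voters. Every voter has a vote and a positive integer weight, written in binary. A \emph{weak order} is a ranking $G_1>\cdots>G_r$ of nonempty groups that partition $C$, with the members of a group tied. It is a \emph{top order} if every group except possibly the last is a singleton. The \emph{bullet vote} for $c$ is the top order $\{c\}>C-\{c\}$.

A \emph{scoring vector} is a nonincreasing integer sequence $s=\langle s_1,\ldots,s_m\rangle$. Under the \emph{min} extension~\cite{fh15}, every member of $G_i$ gets $s_j$ points per unit of weight, where $j=\|G_1\|+\cdots+\|G_i\|$. The candidates with the most points win. Shifting all entries of $s$ does not affect the winners, so we assume $s_m=0$, and we let $t$ be the number of positive entries. Then $t=0$ is triviality and $t=1$ is plurality. In $t$-approval the positive entries are all 1, and in Borda $s_i=m-i$.

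Fix $s$, and fix either top orders or weak orders as the allowed votes. The \emph{type} of a vote is the vector $\sigma\in\mathbb{N}^C$ of points that it gives. We write $T$ for the number of types. Permuting the entries of a type gives a type. Every type has at most $t$ positive entries, and every set of at most $t$ candidates is the support of some type. In particular,
\begin{equation}\label{eq:T}
2^t\ \le\ \sum_{j=0}^t\binom mj\ \le\ T\ \le\ (m(t+1))^t.
\end{equation}

\begin{example}\label{ex:T}
For $t$-approval, $T=\sum_{j\le t}\binom mj$. For Borda, different votes have different types. So $T=\Theta(m!)$ for top orders, and for weak orders $T$ is the ordered Bell number, which is $\Theta(m!/(\ln2)^m)$.
\end{example}

An \emph{irrational} vote states a preference for each pair of candidates separately, with no requirement of transitivity. We consider such votes with and without ties. The \emph{margin} of $a$ over $b$ is the weight of the voters with $a>b$ minus the weight of those with $b>a$. The \emph{majority graph} has the edge $a\to b$ if this margin is positive. A candidate's \emph{Llull} score is $m-1$ minus its indegree in that graph, and the highest scores win.

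\subsection{Election Problems}

For an election system $\cal E$ and a set of allowed votes, we study the following problem~\cite{fhh09}.

\prob{$\cal E$-Weighted Bribery}
{An election $(C,V)$, a candidate $p\in C$, and $k\in\mathbb{N}$.}
{Can we give new allowed votes to at most $k$ voters, keeping their weights, so that $p$ is among the winners?}

We call the candidates other than $p$ \emph{rivals}. We write $|I|$ for the length of an instance.

\subsection{Computational Complexity}\label{sec:cover}

By the sparsification lemma~\cite{ipz01}, ETH~\cite{ip01} implies that 3SAT for formulas with $n$ clauses has no $2^{o(n)}$-time algorithm. We pass between 3SAT and bribery through the problem below. Vectors are compared coordinatewise, and $\tot(g)$ is the sum of the entries of $g$.

\prob{Weighted Cover}
{A set $D$ of coordinates, a set of items $v$ with positive integer weights $w_v$ and gain vectors $g_v\in\mathbb{N}^D$, a demand $d\in\mathbb{Z}^D$, and $k\in\mathbb{N}$.}
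{Is there a \emph{cover}, i.e., a set $X$ of at most $k$ items with $\sum_{v\in X}w_vg_v\ge d$?}

The following is a direct application of the method of Bredereck et al.~\cite{bfnst20}.

\begin{theorem}\label{thm:cover-alg}
Weighted Cover with at most $T$ distinct gain vectors can be solved in time $T^{O(T)}|I|^{O(1)}$.
\end{theorem}
\begin{proofs}
Let $n_g$ items have gain vector $g$, and let $S_g(j)$ be the total weight of the $j$ heaviest of them. For each $g$ that occurs, take an integer variable $x_g\in[0,n_g]$ and a real variable $y_g$ with
\[
y_g\le S_g(j)+(x_g-j)\bigl(S_g(j+1)-S_g(j)\bigr)\qquad(0\le j<n_g).
\]
Since $S_g$ is concave, these constraints say exactly that $y_g\le S_g(x_g)$. Add the constraints $\sum_gx_g\le k$ and $\sum_gy_g\,g\ge d$. Gains are nonnegative, so this program is feasible if and only if there is a cover. Feasibility of a mixed integer linear program with $T$ integer variables can be decided in time $T^{O(T)}$ times a polynomial in its length~\cite{len83,kan87,bfnst20}.
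\end{proofs}

For a lower bound we must work with whatever gain vectors the election system supplies. We now describe a structure that suffices.

Let $D$ consist of $h$ \emph{row pairs} $(a_r,a'_r)$, $h$ \emph{column pairs} $(b_c,b'_c)$, and a set $U$ of further coordinates. A \emph{pattern} consists of a vector $u\in\mathbb{N}^U$ and integers $x>x'\ge o\ge0$ and $y>y'\ge o$. For a \emph{cell} $(r,c)$ and signs $\xi,\eta\in\{+1,-1\}$, the pattern defines the gain vector that equals
\begin{itemize}
\item $(x,x')$ on row pair $r$ if $\xi=+1$, and $(x',x)$ there if $\xi=-1$;
\item $(y,y')$ on column pair $c$ if $\eta=+1$, and $(y',y)$ there if $\eta=-1$;
\item $o$ on all other paired coordinates, and $u$ on $U$.
\end{itemize}
A \emph{grid} is given by $\mu$ patterns whose vectors $u$ are distinct and whose gain vectors all have the same sum $A$. It has one item for each choice of pattern, cell, and signs. The four items with a given pattern and cell form a \emph{square}. Their gain vectors, indexed by $\xi$ and $\eta$, satisfy
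\begin{equation}\label{eq:square}
g_{++}+g_{--}=g_{+-}+g_{-+}.
\end{equation}

Each of the $h^2\mu$ squares $i$ will store a bit $\chi_i$. A \emph{row equation} is a linear equation in the bits of one row, with coefficients in $\{-1,0,1\}$ and an integer right side of absolute value at most 2. \emph{Column equations} are defined in the same way.

\begin{lemma}\label{lem:place}
Given a 3SAT formula with $n\le h^2\mu/10^4$ clauses, we can compute in time polynomial in $h\mu$ at most $h\mu$ equations for each row and each column, such that the equations have a common 0/1 solution if and only if the formula is satisfiable.
\end{lemma}
\begin{proofs}
Give each occurrence of a variable its own 0/1 unknown, and equate consecutive occurrences of the same variable. For each clause take two new unknowns, and require that the sum of its literals minus these two unknowns be 1. This system is solvable exactly if the formula is satisfiable. It has at most $5n$ unknowns, each in at most three equations, and each equation has at most five unknowns.

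We assign unknowns to rows and equations to columns. Every appearance of an unknown in an equation then falls in a cell, and we want at most $\mu$ appearances per cell. If $h\le25$, any assignment works, as $15n\le\mu$.

Let $h\ge26$. Greedily color the unknowns with 13 colors so that unknowns sharing an equation get different colors. Cut the color classes into at most $h/2+13\le h$ pieces of size at most $\lceil10n/h\rceil$, and give each piece its own row. Now place the equations one at a time. A row receives at most $30n/h+3$ appearances, so at most $30n/(h\mu)+3$ of its cells are ever full. The unknowns of the next equation lie in at most five rows, one per row. Full cells in these rows exclude at most $150n/(h\mu)+15<h$ columns, so some column is available.

Give each appearance its own square in its cell. In each row, equate consecutive bits that belong to the same unknown. In each column, write each of its equations using the bits of that equation's appearances. No row or column gets more equations than it has squares.
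\end{proofs}

\begin{theorem}\label{thm:cover-hard}
Suppose we are given a grid whose patterns contain $q$ distinct numbers, and a 3SAT formula with $n$ clauses, $1\le n\le h^2\mu/10^4$. Let $k=2h^2\mu$. In polynomial time we can compute an integer $W\ge6$, integer weights $w_v\in[W/2,2W]$ for the $2k$ items, and a demand $d$ with entries of absolute value at most $2kAW$, such that the following hold.
\begin{enumerate}
\item There is a cover if and only if the formula is satisfiable.
\item Call an item with weight $w$ and gain vector $g$ \emph{light} if $w\cdot\tot(g)\le AW/2$. If any number of light items are added, no cover uses one.
\item $\log W=O\bigl(h\mu(q^2\log A+\log k)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proofs}
We store many conditions in the digits of the weights. The difficulty is that a cover need only satisfy inequalities, so a surplus in one digit could pay for a shortfall in all later digits. We therefore order the conditions so that the earlier ones leave no room for a surplus in the next.

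A \emph{level} consists of an integer function $f$ on the items and a target $d_f\in\mathbb{Z}^D$. The \emph{residual} of a set $X$ at this level is $\sum_{v\in X}f(v)g_v-d_f$, and $X$ \emph{meets} the level if the residual is zero. We construct a sequence of levels with the following property.
\begin{quote}
$(*)$ If $\|X\|\le k$ and $X$ meets all levels before a given one, then the entries of its residual at the given level sum to at most 0.
\end{quote}

Call $X$ \emph{regular} if from each square $i$ it takes either exactly the items $++$ and $--$ (and then $\chi_i=1$) or exactly the items $+-$ and $-+$ (and then $\chi_i=0$). The first two stages force $X$ to be regular. In these stages $f$ is constant on each square and $d_f=\frac12\sum_vf(v)g_v$. By~(\ref{eq:square}), this target is integral and every regular set meets it.

For a given $X$, call a function $f$ on the items \emph{balanced} if $\sum_{v\in X}f(v)=\frac12\sum_vf(v)$. The balanced functions form a vector space. Write $g(e)$ for the function $v\mapsto g_v(e)$, and $\one_S$ for the indicator of a set $S$. In the first two stages, $X$ meets level $f$ exactly if $f\cdot g(e)$ is balanced for all $e\in D$. Since $\sum_eg(e)$ is the constant $A$, the residual has sum zero exactly if $f$ itself is balanced. So for $(*)$ it is enough that the earlier levels force $f$ to be balanced.

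\medskip\noindent\emph{Stage 1: two items per square.}
The first level is $f\equiv1$. Its residual has sum $A(\|X\|-k)\le0$, as required.

A \emph{strip} is the union of the $h$ squares with a given row and pattern. The \emph{features} are the functions $g(e)$ for $e\in U$ and $g(a_r)+g(a'_r)$ for $1\le r\le h$. Each feature is constant on every strip and takes at most $q^2$ values, all in $[0,A]$. Any two strips differ in some feature, because the vectors $u$ are distinct and $x+x'>2o$.

Starting from the set of all items, we split sets recursively. Let $S$ be a union of at least two strips such that $\one_S$ is already a level. Choose a feature $\varphi$ that takes $z\ge2$ values on $S$, and let $S_1,\ldots,S_z$ be the parts of $S$ with these values. Append the levels
\[
\one_S\varphi,\ \one_S\varphi^2,\ \ldots,\ \one_S\varphi^{z-1},\ \one_{S_1},\ \ldots,\ \one_{S_z}.
\]
A feature is a sum of functions $g(e)$, so meeting $\one_S\varphi^j$ forces $\one_S\varphi^{j+1}$ to be balanced. By polynomial interpolation, each $\one_{S_i}$ is a linear combination of $\one_S,\one_S\varphi,\ldots,\one_S\varphi^{z-1}$. Thus $(*)$ holds. Continue until all parts are strips. The recursion tree has $h\mu$ leaves and fewer than $2h\mu$ edges, so this stage has $O(h\mu)$ levels.

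Suppose $X$ meets them all, and let $S$ be a strip. Since $\one_S$ is a level, the function $\one_S\cdot(g(b_c)+g(b'_c)-2o)$ is balanced, where $o$ is taken from the pattern of $S$. This function is $y+y'-2o>0$ times the indicator of the square of $S$ in column $c$. Hence the indicator of every square is balanced, i.e., $X$ has exactly two items from each square.

\medskip\noindent\emph{Stage 2: opposite signs.}
For each pattern and each $\delta\in\{0,\ldots,h-1\}$, let $S$ be the union of that pattern's squares with $c-r\equiv\delta\pmod h$, and append the level $\one_S$. By Stage~1, these $h\mu$ levels satisfy $(*)$.

The set $S$ has just one square $Q$ in row $r$, so $\one_S\cdot(g(a_r)-g(a'_r))=(x-x')\,\xi\,\one_Q$. If $X$ meets the level, the two items of $X\cap Q$ therefore have opposite signs $\xi$. The column pairs give the same conclusion for $\eta$. So a set meets all levels so far if and only if it is regular.

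\medskip\noindent\emph{Stage 3: the formula.}
Arrange the row equations of Lemma~\ref{lem:place} in $h\mu$ batches, each with one equation per row, padding with $0=0$. Consider a batch, and let its equation for row $r$ be $\sum_{i\text{ in row }r}\rho_i\chi_i=\beta_r$. Let $P$ be the product of the distinct numbers that occur as $x-x'$ or $y-y'$ in the patterns. On square $i$, put $f=P\rho_i/(x-x')$ on the two items with $\eta=+1$, and $f=0$ on the other two.

Let $R_r$ be the vector with 1 at $a_r$, $-1$ at $a'_r$, and 0 elsewhere, and let $X_0$ be the regular set with all bits 0. Append the level $f$ with target
\[
d_f=\sum_{v\in X_0}f(v)g_v+P\sum_r\beta_rR_r.
\]
In a square of row $r$ we have $g_{++}-g_{-+}=(x-x')R_r$. So the residual of a regular set is
\[
P\sum_r\Bigl(\sum_{i\text{ in row }r}\rho_i\chi_i-\beta_r\Bigr)R_r.
\]
Its entries sum to zero, which gives $(*)$, and it vanishes exactly if the equations of the batch hold. Treat the column equations symmetrically, using the items with $\xi=+1$. Now some set meets all levels if and only if the formula is satisfiable, and every such set has $k$ items.

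\medskip\noindent\emph{The weights.}
Let the levels be $f_1,\ldots,f_\ell$, where $\ell=O(h\mu)$, and let $F=A^{q^2}$. Every $|f_j(v)|$ is at most $F$. So $B=4kFA$ bounds, in absolute value, each entry of each residual and target, and also the sum of each target. Put $M=10B+1$ and
\[
W=M^{\ell-1},\qquad w_v=\sum_{j=1}^\ell M^{\ell-j}f_j(v),\qquad d=\sum_{j=1}^\ell M^{\ell-j}d_{f_j}.
\]
This gives part~3. Note that $B\sum_{j'>j}M^{\ell-j'}<M^{\ell-j}/10$. Taking $j=1$ shows that $|w_v-W|\le W/(40kA)$, that $|d(e)|\le2kAW$, and that $\tot(d)\ge kAW-W/10$.

A set that meets all levels is a cover. Conversely, let $\|X\|\le k$, and suppose that $j$ is the first level that $X$ fails to meet. By $(*)$, the residual there has an entry that is at most $-1$. In that coordinate, $\sum_{v\in X}w_vg_v-d$ is at most $-M^{\ell-j}+M^{\ell-j}/10<0$. This proves part~1.

Finally, consider at most $k$ items, one of them light. Their weighted gains, summed over all coordinates, are at most
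\[
(k-1)\Bigl(AW+\frac{W}{40k}\Bigr)+\frac{AW}2<kAW-\frac W{10}\le\tot(d).
\]
This proves part~2.
\end{proofs}

\section{Results}

\subsection{Bribery Becomes Tractable}\label{sec:upper}

We first recall what happens without ties.

\begin{theorem}\cite{fhh09}
For every fixed scoring vector with $t\ge2$, weighted bribery for total orders is NP-complete.
\end{theorem}

With ties scored by min, all of these problems fall into P.

\begin{theorem}\label{thm:upper}
For every scoring vector using min, weighted bribery for top orders or weak orders can be solved in time $T^{O(T)}|I|^{O(1)}$. If the weights have at most $b$ bits, it can also be solved in time $(2^{b+1}s_1\|V\|+1)^{m}|I|^{O(1)}$. The vector may be part of the input.
\end{theorem}
\begin{proofs}
As observed for manipulation by Narodytska and Walsh~\cite{nw14}, no vote is better for $p$ than the bullet vote for $p$, which gives $s_1$ points to $p$ and none to any rival. So all bribed voters may be assumed to cast it. Bribing a voter of type $\sigma$ then improves the position of $p$ against rival $c$ by the voter's weight times
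\begin{equation}\label{eq:gain}
g_\sigma(c)=s_1-\sigma(p)+\sigma(c)\in[0,2s_1].
\end{equation}
Thus successful briberies are exactly the covers of the demand $d(c)=\score{c}-\score{p}$. The first bound follows from Theorem~\ref{thm:cover-alg}. For the second, process the voters in turn, and store for each vector of total gains the least number of bribes that produces it.
\end{proofs}

Fitzsimmons and Hemaspaandra~\cite[Section~3.2]{fh15} expected that bribery would likely stay hard with ties when control by deleting voters is hard. Borda using min is an exception. With three candidates, weighted control by deleting voters is NP-complete already for total orders~\cite{fhh15}, while weighted bribery is in P by Theorem~\ref{thm:upper}.

Plurality and triviality need no exponential factor at all. The argument is that of Faliszewski et al.~\cite{fhh09} for total orders.

\begin{observation}
For $t\le1$, weighted bribery for top orders or weak orders using min is in P even when $m$ is unbounded.
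\end{observation}
\begin{proofs}
Each vote supports at most one candidate, and within each type we may bribe the heaviest voters first. So the highest final score $\theta$ of a rival has at most $\|V\|+m$ possible values. For each value, bribe just enough of each rival's heaviest supporters to bring that rival to at most $\theta$. If this fits the budget, spend the rest on the heaviest remaining voters who do not support $p$, and test whether $p$ wins.
\end{proofs}

\subsection{The Exponent Stays High}\label{sec:lower}

We now show that the types of every other scoring vector contain a large grid. The next theorem is unconditional. By~(\ref{eq:T}), the number of clauses that it allows is $\Omega(T/\log^{10}T)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa>0$ with the following property, both for top orders and for weak orders. Given a scoring vector $s$ with $t\ge2$ and a 3SAT formula with $n$ clauses, $1\le n\le\kappa T/t^{10}$, we can construct in time polynomial in $T+\log s_1$ an instance of weighted bribery for $s$ using min that is positive if and only if the formula is satisfiable. It has $O((n+m^2)m^2)$ voters, and its weights have at most $(m+n/m)(ts_1)^{O(1)}\log m$ bits.
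\end{theorem}
\begin{proofs}
We may assume that $m$ exceeds any given constant, since otherwise $T$ is bounded and the claim is vacuous for small $\kappa$.

We can list all types, each with a vote, in polynomial time. For top orders there are $t+1$ sorted types. For weak orders, a sorted type corresponds to a choice of at most one position in each maximal run of equal positive entries of $s$, namely the last position in the run at which a group ends. We then list the distinct permutations of each sorted type.

\medskip\noindent\emph{Counting good types.}
Let $h=\max(1,\lfloor m/(8t)\rfloor)$, so that $h\ge m/(16t)$. Let $D$ be the set of rivals. Choose $h$ row pairs and $h$ column pairs in $D$, and let $U\ne\emptyset$ consist of the other rivals. Call a type $\sigma$ \emph{good} if $\sigma(a_1)>\sigma(a'_1)$, $\sigma(b_1)>\sigma(b'_1)$, and $\sigma$ is zero on $p$ and on all other paired rivals.

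Every type has a zero entry. Remove one, and sort the other entries as $e_1\ge\cdots\ge e_{m-1}$. Call the type \emph{flat} if $m-2$ of these are equal. If their common value is zero, the type is zero or is that of a bullet vote, which accounts for $m+1$ types. If it is positive, then $t\ge m-2$, and there are at most $m^4$ such types. By~(\ref{eq:T}), $T\ge\max\bigl(\binom m2,2^t\bigr)$. So at most $T/2$ types are flat.

Take a type that is not flat. Then $e_1>e_{m-2}$ and $e_2>e_{m-1}$. Permute its $m$ entries uniformly at random. We bound the probability that the result is good.
\begin{itemize}
\item If $m<16t$, then $h=1$. It suffices that the removed zero and $e_1,e_{m-2},e_2,e_{m-1}$ land on $p,a_1,a'_1,b_1,b'_1$, respectively. This has probability at least $m^{-5}\ge(16t)^{-5}$.
\item If $m\ge16t$, then $h\le m/(8t)$. The positive entries $e_1,e_2$ land on $a_1,b_1$ with probability at least $m^{-2}$. Given this, the probability that another positive entry lands on $p$ or on a paired rival is at most $4h(t-2)/(m-2)\le4ht/m\le1/2$. So the result is good with probability at least $1/(2m^2)\ge1/(512t^2h^2)$.
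\end{itemize}
In both cases the probability is at least $(16t)^{-5}h^{-2}$. Summing over the permutation classes of types, at least $T/(2(16t)^5h^2)$ types are good.

\medskip\noindent\emph{The grid.}
For a good type, (\ref{eq:gain}) reads $g_\sigma(c)=s_1+\sigma(c)$. Let $A_\sigma=\tot(g_\sigma)$. Call two good types equivalent if their vectors $g_\sigma/A_\sigma$ agree on $U$. Fix $z\in U$. Within an equivalence class, $\sigma(z)$ determines $A_\sigma$ and hence all of $\sigma$ on $U$. Only four other entries of a good type can be nonzero, and every entry has at most $t+1$ possible values. So a class has at most $(t+1)^5$ members.

For a suitable $\kappa$ there are therefore at least $10^4\kappa T/(t^{10}h^2)$ classes. Choose $\mu=\lceil10^4n/h^2\rceil$ pairwise inequivalent good types, and let $A$ be the least common multiple of their sums $A_\sigma$. Each vector $(A/A_\sigma)g_\sigma$ is the $++$ vector in cell $(1,1)$ of a pattern with $o=s_1A/A_\sigma$. These patterns have sum $A$ and distinct vectors $u$, so they form a grid. Changing the cell or the signs only permutes the rivals. Hence each item $v$ has gain vector $g_v=(A/A_{\sigma_v})g_{\sigma_v}$ for some type $\sigma_v$ with $\sigma_v(p)=0$.

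\medskip\noindent\emph{The election.}
Apply Theorem~\ref{thm:cover-hard} to get $k$, $W$, the weights $w_v$, and $d$. For each rival $c$, let
\[
\theta(c)=\sum_vw_v\frac A{A_{\sigma_v}}\sigma_v(c).
\]
This is an integer in $[0,4kAW]$. The bribe limit is $k$, and the voters are as follows.
\begin{itemize}
\item For each item $v$, one voter of type $\sigma_v$ and weight $s_1w_vA/A_{\sigma_v}$.
\item Bullet voters for $p$, of total weight $6kAW$.
\item For each rival $c$, bullet voters for $c$, of total weight $6kAW+d(c)-\theta(c)\in[0,8kAW]$.
\end{itemize}
Give each bullet voter weight at most $AW/(2m)$. This bound is at least 1, as $A\ge m$, so $O(km)$ bullet voters per candidate suffice.

We have $\score{c}-\score{p}=s_1d(c)$. Consider the covering instance from the proof of Theorem~\ref{thm:upper}, with all weighted gains and demands divided by $s_1$. Its demand is $d$, and the voter for item $v$ contributes $w_vg_v$. A bullet voter of weight $w$ contributes a vector of sum $0$ or $wm$, and so is light. By Theorem~\ref{thm:cover-hard}, a successful bribery exists exactly if the formula is satisfiable.

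It remains to check the sizes. We have $k=O(n+m^2)$ and $h\mu=O(m+tn/m)$, and $\log k=O(t\log m)$ by~(\ref{eq:T}). The chosen sums $A_\sigma$ are at most $2ms_1$ and take at most $\nu=\min(\mu,ts_1)$ values. So $\log A\le\nu\log(2ms_1)$ and $q\le(t+1)\nu$. Now apply part~3 of Theorem~\ref{thm:cover-hard}. The bound $\nu\le\mu$ gives polynomial running time, and the bound $\nu\le ts_1$ gives the stated length of the weights.
\end{proofs}

To derive an ETH bound for a scoring rule, we need a suitable number of candidates for every formula size. This is the reason for the growth condition below. We write $T(m)$ for the number of types with $m$ candidates.

\begin{corollary}\label{cor:general}
Fix top orders or weak orders, and a scoring rule whose vectors are computable in time polynomial in $m$. Suppose that $t\ge2$ and $T(m+1)\le T(m)(\log T(m))^{O(1)}$ for all large $m$. Under ETH, there is a constant $a$ such that weighted bribery using min cannot be solved in time $2^{O(T/\log^aT)}|I|^{O(1)}$.
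\end{corollary}
\begin{proofs}
Given a formula with $n$ clauses, where $n$ is large, take the least $m$ with $t\ge2$ and $\kappa T(m)/\log_2^{10}T(m)\ge n$. By minimality and the growth condition, $T(m)\le n(\log n)^{O(1)}$. So the reduction of Theorem~\ref{thm:main} takes time polynomial in $n$, and $T/\log^aT=o(n)$ for large $a$.
\end{proofs}

For Borda, a new candidate can be inserted into a vote in at most $2m+1$ ways, and $\log T=\Theta(m\log m)$. So the corollary applies. Together with Theorem~\ref{thm:upper} and Example~\ref{ex:T}, it gives the Borda rows of Table~\ref{tbl:results}. In particular, under ETH the exponent for weak orders exceeds the exponent for top orders by a factor exponential in $m$.

For $t$-approval we can be more precise.

\begin{corollary}\label{cor:approval}
Fix $t\ge2$ and a rational $\gamma\in[1,t-1]$. Under ETH, weighted $t$-approval bribery for top orders or weak orders using min cannot be solved in time $2^{o(m^{\gamma+1})}$, even on instances with $m^{O(1)}$ voters and weights of $O(m^\gamma\log m)$ bits.
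\end{corollary}
\begin{proofs}
Since $T=\Theta(m^t)$ and $\gamma+1\le t$, Theorem~\ref{thm:main} applies with some $m=\Theta(n^{1/(\gamma+1)})$.
\end{proofs}

The second algorithm of Theorem~\ref{thm:upper} solves these instances in time $2^{O(m^{\gamma+1}\log m)}$. So its exponent is optimal up to a logarithmic factor throughout this range of weight lengths. The case $\gamma=t-1$ excludes both $2^{o(m^t)}|I|^{O(1)}$ and $|I|^{o(m^t/\log m)}$ time. For comparison, the algorithm of Fitzsimmons and Hemaspaandra takes time $|I|^{O(m^t)}$ when votes are grouped by type.

\subsection{Irrationality Raises the Exponent}\label{sec:llull}

In weighted manipulation, the voters whose votes may be chosen are named in the input.

\begin{theorem}\cite{fh15}
For irrational voters, with or without ties, weighted coalitional manipulation of Llull is in P, even when $m$ is unbounded.
\end{theorem}

For bribery, part of this result survives.

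\begin{theorem}\label{thm:llull-upper}
For irrational voters, with or without ties, weighted Llull bribery can be solved in time $2^{2^{O(m^2)}}|I|^{O(1)}$.
\end{theorem}
\begin{proofs}
Try each of the at most $3^{\binom m2}$ majority graphs $G$ in which $p$ wins. For each edge $a\to b$ of $G$ with $b\ne p$, require that the margin of $a$ over $b$ be at least 1. For each rival not adjacent to $p$, require that the margin of $p$ over that rival be at least 0. An election with majority graph $G$ satisfies these requirements. In any election that satisfies them, $p$ scores at least as much as in $G$ and each rival at most as much, so $p$ wins.

Each pair of candidates occurs in at most one requirement. Hence a single tie-free irrational vote favors all the requirements, and every bribed voter may be given that vote. Bribing a voter then raises each required margin by 0, 1, or 2 times the voter's weight, according to the old vote. This is Weighted Cover with at most $3^{\binom m2}$ gain vectors, and Theorem~\ref{thm:cover-alg} applies.
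\end{proofs}

There are only $2^{O(m\log m)}$ weak orders, so the next bound uses the freedom of irrational votes heavily.

\begin{theorem}\label{thm:llull-lower}
Let $\varepsilon<1/8$. Under ETH, weighted Llull bribery for irrational voters, with or without ties, cannot be solved in time $2^{2^{\varepsilon m^2}}|I|^{O(1)}$.
\end{theorem}
\begin{proofs}
Given a formula with $n$ clauses, let $\mu=10^4n$. Take the least $r\ge4$ for which $K=\binom r2$ satisfies $\binom{K-4}{\lfloor(K-4)/2\rfloor}\ge\mu$, and let $m=2r+1$. Then $m^2=(8+o(1))\log_2n$.

The candidates are the integers modulo $m$, and $p=0$. Let $H$ be the tournament with the edges $i\to i+1,\ldots,i\to i+r$ for all $i$. Let $D$ consist of the $K$ edges $i\to j$ with $1\le i<j\le r$. Form a grid on $D$ with $h=1$, $x=y=1$, and $x'=y'=o=0$, using $\mu$ distinct 0/1 vectors $u$ that each have $\lfloor(K-4)/2\rfloor$ ones. Its sum is $A=2+\lfloor(K-4)/2\rfloor\ge K/3$. Apply Theorem~\ref{thm:cover-hard}, and let its $k$ be the bribe limit.

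For each item $v$, create a voter of weight $w_v$ whose vote is $H$ with the edges in the support of $g_v$ reversed. All margins now have the same parity. Let $\lambda\in\{1,2\}$ have that parity. We add voters to make the margin along each edge $e$ of $H$ equal to
\[
\lambda-2d(e)\quad\text{if }e\in D,\qquad\qquad\lambda+4kW\quad\text{if }e\notin D.
\]
Following McGarvey~\cite{mcg53}, we use pairs of tie-free voters of equal weight who agree on one pair of candidates and disagree on all others. We give them weights of at most $W/6$. Then $O(kA)$ pairs per edge suffice, so the construction takes polynomial time.

For any voter, let $g\in\{0,1\}^D$ mark the edges of $D$ that the voter opposes. For the voter of item $v$ this is $g_v$. The added voters are light, since $KW/6\le AW/2$. Bribing a voter of weight $w$ raises the margin along $e\in D$ by at most $2wg(e)$, with equality if the new vote is $H$.

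If the formula is satisfiable, bribe the voters of a cover to vote $H$. The majority graph becomes $H$, in which all candidates score $r$. So $p$ is a winner.

Conversely, suppose that some bribery makes $p$ a winner, possibly using ties. All weights are at most $2W$, so the edges of $H$ outside $D$ remain in the majority graph. In particular $p$ scores $r$. The Llull scores sum to $mr$ plus the number of tied pairs. Hence no pair is tied and every candidate scores $r$. It follows that each $i\in\{1,\ldots,r\}$ defeats exactly $r-i$ members of $\{1,\ldots,r\}$. Thus 1 defeats $2,\ldots,r$, then 2 defeats $3,\ldots,r$, and so on. Every edge of $D$ therefore has a positive margin. Since $\lambda\le2$, the bribed voters satisfy $\sum wg(e)\ge d(e)$ for all $e\in D$. They form a cover, so the formula is satisfiable.

An algorithm with the stated running time would now decide 3SAT in time $2^{o(n)}$, because $2^{\varepsilon m^2}=n^{8\varepsilon+o(1)}$.
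\end{proofs}

\section{Related Work}\label{sec:related}

The min extension for weak orders is due to Fitzsimmons and Hemaspaandra~\cite{fh15}. It generalizes the pessimistic model of Baumeister et al.~\cite{bflr12} and the round-up rule studied by Narodytska and Walsh~\cite{nw14}. The bribery algorithm in~\cite{fh15} adapts the weighted control algorithm of Faliszewski et al.~\cite{fhh15}. Menon and Larson~\cite{ml16} study weighted manipulation and bribery for top orders in single-peaked electorates. The results in these papers on weighted bribery concern P versus NP-completeness, and do not bound from below the dependence on $m$ in the easy cases.

The closest algorithmic work is by Bredereck et al.~\cite{bfnst20}, who showed that weighted bribery and voter control for approval voting are fixed-parameter tractable in $m$. Our fixed-parameter algorithms use their method, and our contribution is the lower bounds. Knop et al.~\cite{kkm20} obtained running times exponential in a polynomial of $m$ for many bribery problems with unweighted voters. Under ETH, no such running time is possible for weighted Borda using min or for weighted Llull with irrational voters.

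Kowalik et al.~\cite{klmps24} used large numbers in few dimensions to prove a doubly exponential lower bound for membership in the integer cone of a polytope. There the reduction chooses the polytope and the target must be hit exactly. In our setting the election system dictates the gain vectors, and the demand may be exceeded. Packing conditions into digits is standard in reductions to number problems, and appears in~\cite{fhh09,fh15}. The greedy placement in Lemma~\ref{lem:place} follows the grouping arguments used for ETH bounds on graph problems by Cygan et al.~\cite{cyg17}.

\section{Conclusions and Future Work}\label{sec:open}

Ties scored by min make it trivial to decide how the bribed voters should vote, and this puts weighted bribery in P for every fixed scoring vector. Deciding whom to bribe remains expensive. Except for plurality and triviality, that choice can encode a formula almost as large as the number of vote types.

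Three questions remain. For fixed $t\ge2$, does weighted $t$-approval bribery using min have a $2^{O(m^t)}|I|^{O(1)}$ algorithm? Can the factor $t^{10}$ in Theorem~\ref{thm:main} be removed? And what is the best constant in place of $1/8$ in Theorem~\ref{thm:llull-lower}?

\end{document}
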